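# Scenario decomposition for downside risk measures in polylogarithmically many iterations on bounded-precision data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rysz, Vinel, Krokhmal and Pasiliao solve convex problems with a certainty equivalent risk constraint by disaggregating tail scenarios, and they bound the number of iterations by the number $N$ of scenarios. We show that this bound is attained within a factor of ten on instances whose dimension and integer loss coefficients are polylogarithmic in $N$. We then modify the algorithm by taking the tail cutoff from the master problem and breaking ties lexicographically. Consider $n$ variables, $N$ equiprobable scenarios, and convex piecewise linear losses whose pieces are specified by integers of magnitude at most $U$. For every risk measure in the class, with confidence level $\alpha$, and every compact convex feasible set, the modified algorithm terminates exactly after $O(\alpha^{-1}n^2\log^2(nNU))$ iterations. For conditional value-at-risk (CVaR) the bound is $O(n\log(nNU))$, and this order is attained from a suitable starting partition. For risk minimization with arbitrary convex losses, the lower bounds converge linearly at a rate that depends only on $n$. For CVaR portfolio problems sampled from a log-concave density, the expected number of iterations is at most $n+1+e(1+\ln N)$.

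**Keywords:** Stochastic optimization, certainty equivalent, conditional value-at-risk, scenario decomposition, iteration complexity, zonotopes, log-concave distributions.

## 1 Introduction and Motivation

A downside risk measure $\rho$ depends only on the worst outcomes of a loss $X$. It is therefore natural to solve the problem

$$\min\{g(x):\ \rho(X(x))\le h(x),\ x\in C\} \tag{1}$$

by starting with all $N$ scenarios aggregated and separating those that turn out to lie in the tail. Rysz et al. (2015) developed such an algorithm for risk measures built from certainty equivalents and reported large savings on portfolio problems. Their guarantee of $N$ iterations credits each iteration with just one new scenario. In this work we ask whether a method of this kind can be guaranteed to need far fewer iterations than there are scenarios in the tail.

The bounds available for related methods do not answer this question. The cutting-plane methods of Künzi-Bay and Mayer (2006) and Klein Haneveld and van der Vlerk (2006) terminate because an exponentially large family of cuts is finite. The partition methods of Espinoza and Moreno (2014) and Song and Luedtke (2015) terminate because a partition can be refined fewer than $N$ times. Birge and Louveaux (1988) gave a bound linear in $N$ for the multicut L-shaped method, and Biel and Johansson (2019) extended their analysis to aggregated cuts.

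Bounds independent of $N$ are known when the iterates are stabilized or centered. Birge et al. (2023) obtained such bounds for regularized L-shaped methods, with a linear rate that depends on a sharpness constant of the instance. Center-of-gravity methods need $O(n\log(1/\varepsilon))$ steps. In contrast, Kelley's method, which simply minimizes the current relaxation, can be exponentially slow (Nesterov, 2004).

We show that scenario decomposition needs no stabilization, provided that one separates the scenarios whose loss exceeds the cutoff *of the master problem*. Rysz et al. use the cutoff of the full loss distribution instead. Our results are the following.

- For arbitrary convex losses, the modified algorithm has a linear convergence rate that depends only on the dimension. In risk minimization this applies to its lower bounds (Theorem 1).
- For piecewise linear losses, it terminates exactly in a number of iterations polynomial in $n$, $1/\alpha$, the bit length of one loss coefficient, and $\log(1/\pi_{\min})$, where $\pi_{\min}$ is the least scenario probability. The bound is uniform over the deutility function and over $C$, $g$ and $h$ (Theorem 2, the main result).
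- For affine losses, a randomized version adds on average a number of scenarios proportional to the size of the master's tail plus $n\log N$. It costs a factor $O(\log N)$ in iterations (Theorem 3).
- The original rule can need $N/10$ iterations where the modified rule needs $O(\log^6N)$, and our CVaR bound is attained up to a constant (Theorems 4 and 5).
- For portfolio problems with log-concave returns, the algorithm acts as a center-of-gravity method in the space of scenarios. This gives an explicit expected iteration bound for CVaR and, under a moment condition, a dimension-free large-sample rate for the whole class (Theorems 6 and 7).

The closest earlier argument is due to Clarkson (1995). Adding all violated constraints of a convex program always adds one of the at most $n$ constraints that determine its solution. In our setting the solution is determined by the whole tail, which may contain a constant fraction of the scenarios, so this count is too weak. We show that each iteration halves a width of a zonotope generated by the missing tail scenarios. Dunagan and Vempala (2004) used a related volume argument for the repeated removal of outliers from integer data.

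Section 2 derives two properties of certainty equivalents. Section 3 presents the algorithm and its worst-case analysis, and Section 4 treats sampled portfolio problems.

## 2 Certainty Equivalent Measures of Risk

Let the scenarios $j\in\mathcal N=\{1,\dots,N\}$ have probabilities $\pi_j>0$. Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. We impose the assumption of Rysz et al. (2015) on the deutility function.

**(U)** *The function $v:[0,\infty)\to[0,\infty)$ is continuously differentiable, strictly increasing and convex, with $v(0)=0$. The certainty equivalent $\mathrm{CE}_v(W)=v^{-1}(\mathsf E v(W))$ is convex on nonnegative random variables $W$ with finitely many values.*

For $w\in\mathbb R^N_+$ write $\phi(w)=v^{-1}\big(\sum_j\pi_jv(w_j)\big)$. The associated risk measure is

$$\rho(X)=\min_{\eta\in\mathbb R}\ \eta+\beta^{-1}\phi\big((X-\eta)_+\big). \tag{2}$$

Jensen's inequality gives $\phi(w)\ge\sum_j\pi_jw_j$, so the minimum is attained and $\mathsf EX\le\rho(X)\le\max_jX_j$. The choices $v(t)=t$, $v(t)=t^p$ and $v(t)=e^{\gamma t}-1$ give, respectively, CVaR, the higher-moment measures HMCR (Krokhmal, 2007), and the log-exponential measures LogExpCR (Vinel and Krokhmal, 2017).

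Convexity of the certainty equivalent restricts the shape of $v'$. The proof uses the comparison principle of Pratt (1964).

**Proposition 1** *Let $v$ satisfy (U).*

*(a) For $s>0$, the function $v_s(t)=v(t+s)-v(s)$ satisfies (U), has $v_s'(0)>0$, and obeys $\mathrm{CE}_v-s\le \mathrm{CE}_{v_s}\le\mathrm{CE}_v$.*

*(b) On $(0,\infty)$, the function $\ln v'$ is concave and the ratio $v'(t)/v'(\beta t)$ is nondecreasing.*

**Proof:** We have $\mathrm{CE}_{v_s}(W)=\mathrm{CE}_v(W+s)-s$. This expression is convex in $W$ and is at least $\mathrm{CE}_v(W)-s$. As a function of $s\ge0$ it is convex and bounded above by $\max W$, so it is nonincreasing. This proves (a).

Suppose that $\mathrm{CE}_f\le\mathrm{CE}_v$ for a differentiable, strictly increasing, convex function $f$. Substituting $Y=f(W)$ turns this inequality into Jensen's inequality for $v\circ f^{-1}$. Hence $v\circ f^{-1}$ is convex, which means that $v'/f'$ is nondecreasing.

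Take $f=v_s$. Then $\ln v'(t+s)-\ln v'(t)$ is nonincreasing in $t$ for every $s>0$, so the continuous function $\ln v'$ is concave. Next take $f(t)=v(\beta t)$. Convexity gives $\mathrm{CE}_f(W)=\beta^{-1}\mathrm{CE}_v(\beta W)\le\mathrm{CE}_v(W)$, and the last assertion follows. □

### 2.1 The Stochastic Program and Its Relaxations

In (1), let $C\subset\mathbb R^n$ be compact and convex. Let $g$, $-h$ and the scenario losses $X_1,\dots,X_N$ be finite convex functions on $\mathbb R^n$. Risk minimization is the case $g=h=x_0$, where $x_0$ is an additional free variable. This variable does not enter the losses and is not counted in $n$. All minimizers used below exist in that case as well.

For a set $T\subseteq\mathcal N$ of disaggregated scenarios, the *master problem* is

$$\begin{aligned}
\min\quad & g(x)\\
\text{s. t.}\quad & x\in C,\quad w\ge0,\quad \eta+\beta^{-1}\phi(w)\le h(x),\\
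& w_j\ge X_j(x)-\eta,\quad j\in T,\\
& \sum_{j\notin T}\pi_jw_j\ge\sum_{j\notin T}\pi_j\big(X_j(x)-\eta\big).
\end{aligned} \tag{3}$$

For equal probabilities this is the master problem of Rysz et al. It is a relaxation of (1) that tightens as $T$ grows. By Jensen's inequality, its feasible points satisfy

$$\alpha^{-1}\big(\mathsf EX(x)-\beta h(x)\big)\le\eta\le h(x). \tag{4}$$

## 3 The Algorithm and Its Iteration Complexity

**Step 0:** Choose $T_1\subseteq\mathcal N$, for example $T_1=\emptyset$, and set $k=1$.

**Step 1:** Solve (3) with $T=T_k$. If it is infeasible, so is (1), and the algorithm stops. Otherwise let $x^k$ be the lexicographically smallest optimal decision. Complete it to a feasible point $(x^k,\eta^k,w^k)$ with $\eta^k$ as large as possible.

**Step 2:** If $\rho(X(x^k))\le h(x^k)$, then $x^k$ is optimal for (1), and the algorithm stops.

**Step 3:** Form the set

$$J_k=\{j\notin T_k:\ X_j(x^k)>\eta^k\}.$$

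Put $T_{k+1}=T_k\cup J_k$, increase $k$, and return to Step 1.

We call this update the *basic rule*. The original rule uses, in place of $\eta^k$, a minimizer of (2) for the loss $X(x^k)$.

The analysis allows more freedom in Step 3. An update rule has *delay* $m$, where $1\le m\le N$, if $T_k\subseteq T_{k+1}$ and every scenario that appears in the sets $J_1,J_2,\dots$ for the $m$-th time is added at once. Any other scenarios may be added too. The basic rule has delay 1.

An iteration is *unsuccessful* if it reaches Step 3. We write

$$D=n+2,\qquad u^k=(x^k,\eta^k),\qquad z^k=(x^k,\eta^k,1)\in\mathbb R^D,\qquad \psi_j(x,\eta)=(X_j(x)-\eta)_+.$$

Define counters by $\mu_j^k=0$ for $j\in T_k$ and $\mu_j^k=m-|\{i<k:j\in J_i\}|$ for $j\notin T_k$. Outside $T_k$ they lie between 1 and $m$. They never increase, and $\mu^{k+1}_j\le\mu^k_j-1$ for $j\in J_k$.

### 3.1 Two Basic Inequalities

Suppose that iterations $1,\dots,K$ are unsuccessful, and put

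$$\mathcal K=\operatorname{conv}\{x^1,\dots,x^K\},\qquad \Delta_K=\min_{x\in\mathcal K}\ \rho(X(x))-h(x).$$

We claim that $\Delta_K>0$. This is clear if (1) is infeasible. Otherwise, order the decisions lexicographically by the vector $(g(x),x)$, and let $x^*$ be the least feasible one. Each $x^k$ strictly precedes $x^*$. Since $g$ is convex, so does every point of $\mathcal K$. Hence no point of $\mathcal K$ is feasible.

The function $\phi$ may fail to be differentiable at zero, so we shift the deutility. Fix $s>0$ with $\Delta:=\Delta_K-s/\beta>0$. Let $\tilde v=v_s$, and let $\tilde\phi$ be its certainty equivalent. Choose a minimizer $u^\circ=(x^\circ,\eta^\circ)$ of

$$R(x,\eta)=\eta+\beta^{-1}\tilde\phi(\psi(x,\eta))-h(x)$$

over $\mathcal K\times\mathbb R$. By Proposition 1(a), $R(u^\circ)\ge\Delta$. Define

$$t_j=\psi_j(u^\circ),\qquad c_j=\frac{\pi_j\tilde v'(t_j)}{\beta\,\tilde v'(\tilde\phi(t))}>0. \tag{5}$$

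These weights describe what is missing from all $K$ masters at once.

**Proposition 2** *There are affine functions $\lambda_j\le\psi_j$ with $\lambda_j(u^\circ)=t_j$ such that*

$$\sum_{j\in\mathcal N}c_j\lambda_j(u^k)\ge\Delta+\sum_{j\in\mathcal N}c_jw^k_j,\qquad k=1,\dots,K. \tag{6}$$

*They have the form $\lambda_j=\theta_j(\hat X_j(x)-\eta)$, where $\hat X_j\le X_j$ is affine, $\theta_j\in[0,1]$, $\theta_j=1$ if $t_j>0$, and $\sum_jc_j\theta_j=1$. Moreover, any minorants $\lambda_j\le\psi_j$ that satisfy (6) also satisfy*

$$\sum_{j\notin T_k}c_j\lambda_j(u^k)\ge\Delta,\qquad k=1,\dots,K. \tag{7}$$

**Proof:** The gradient of $\beta^{-1}\tilde\phi$ at $t$ is $c$. Therefore the convex function

$$F(u)=\eta+\beta^{-1}\tilde\phi(t)+\sum_jc_j(\psi_j(u)-t_j)-h(x)$$

equals $R(u)+o(\|u-u^\circ\|)$, and $u^\circ$ minimizes $F$ over $\mathcal K\times\mathbb R$.

By the subdifferential sum rule, each $\psi_j$ can be replaced by a supporting affine function $\lambda_j$ at $u^\circ$ so that $u^\circ$ remains a minimizer. Every supporting function of $\psi_j$ has the stated form. Since $\eta$ is unrestricted, its coefficient $1-\sum_jc_j\theta_j$ must vanish. Evaluating at $u^k$ gives

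$$\eta^k+\beta^{-1}\tilde\phi(t)+\sum_jc_j(\lambda_j(u^k)-t_j)-h(x^k)\ge\Delta.$$

On the other hand, feasibility in (3), the inequality $\tilde\phi\le\phi$, and convexity of $\tilde\phi$ give

$$\eta^k+\beta^{-1}\tilde\phi(t)+\sum_jc_j(w^k_j-t_j)-h(x^k)\le0.$$

Subtraction yields (6). Inequality (7) follows because $w^k\ge0$ and $w_j^k\ge\psi_j(u^k)\ge\lambda_j(u^k)$ for $j\in T_k$. □

Every scenario with a positive term in (7) belongs to $J_k$, and the positive terms outweigh the negative ones. The next proposition converts this into a loss of volume.

**Proposition 3** *Let finitely many vectors $a_j$ span $\mathbb R^r$, $r\ge1$, and let $z\in\mathbb R^r$. For nonnegative weights $y$ define*

$$\Phi(y)=\sum_{|B|=r}|\det a_B|\prod_{j\in B}y_j,\qquad W(y)=\sum_jy_j|a_j^\top z|.$$

*If $0\le y'\le y$, then $\Phi(y')\,W(y)\le\Phi(y)\,W(y')$.*

Here $\Phi(y)$ is the volume of the zonotope $\sum_j[0,y_ja_j]$ (Shephard, 1974), and $W(y)$ is its width along $z$.

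**Proof:** Let $\delta=y-y'$. For every $r$-element set $B$ and every $j$, Cramer's rule gives

$$|\det a_B|\,|a_j^\top z|\le\sum_{i\in B}|\det(a_{B\setminus i},a_j)|\,|a_i^\top z|.$$

Multiply by $\delta_j\prod_{i\in B}y'_i$ and sum over $B$ and $j$. This gives $\Phi(y')W(\delta)\le\Psi\,W(y')$, where

$$\Psi=\sum_{|B'|=r-1}\sum_j|\det(a_{B'},a_j)|\,\delta_j\prod_{i\in B'}y'_i.$$

The quantity $\Psi$ is the part of the polynomial $\Phi(y'+\delta)$ that is linear in $\delta$. All coefficients are nonnegative, so $\Psi\le\Phi(y)-\Phi(y')$. Substitute this bound and add $\Phi(y')W(y')$ to both sides. □

### 3.2 Linear Convergence for Convex Losses

Let $X_{\min}$ and $X_{\max}$ be the least and greatest values of $X_j(x)$ over $j\in\mathcal N$ and $x\in C$. Put $V=X_{\max}-X_{\min}$.

**Theorem 1** *Assume (U) and the conditions of Section 2.1. If the first $K$ iterations under a rule with delay $m$ are unsuccessful, then*

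$$K\le4m(n+2)\ln\Big(1+\frac{2V}{\alpha\Delta_K}\Big).$$

*In risk minimization, the optimal value $\rho^*$ and the value $\rho_K$ of the $K$-th master therefore satisfy*

$$\rho^*-\rho_K\le\frac{2V/\alpha}{\exp\big(K/(4m(n+2))\big)-1}.$$

**Proof:** In an unsuccessful iteration $h(x^k)<\rho(X(x^k))\le X_{\max}$. Hence (4) gives $X_j(x^k)-\eta^k\le V/\alpha$. By (6), the sum $\sum_jc_j\lambda_j(u^k)$ is positive, so

$$\sum_jc_j|\lambda_j(u^k)|\le2\sum_jc_j\lambda_j(u^k)_+\le\frac{2V}{\alpha}\sum_jc_j\theta_j=\frac{2V}{\alpha}.$$

Write $\lambda_j(u^k)=a_j^\top z^k$. We apply Proposition 3 in the span of the $a_j$, of dimension $r\le D$, with weights

$$y^k_j=c_j(\varepsilon+\mu_j^k/m),\qquad \varepsilon=\alpha\Delta/(2V).$$

Let $S=\sum_{j\notin T_k}c_j|\lambda_j(u^k)|$, so that $S\ge\Delta$ by (7). Measuring widths along $z^k$, we obtain

$$W(y^k)\le\Delta+S\le2S,\qquad W(y^k)-W(y^{k+1})\ge\frac1m\sum_{j\notin T_k}c_j\lambda_j(u^k)_+\ge\frac S{2m}.$$

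Thus $\Phi(y^{k+1})\le(1-\frac1{4m})\Phi(y^k)$. Also $\Phi(y^1)\le(1+\varepsilon)^r\Phi(c)$ and $\Phi(y^{K+1})\ge\varepsilon^r\Phi(c)>0$. It follows that $K\le4mD\ln(1+1/\varepsilon)$. Letting $s\downarrow0$ proves the first assertion.

In risk minimization, $h\le\rho_K$ on $\mathcal K$, so $\Delta_K\ge\rho^*-\rho_K$. □

### 3.3 Exact Termination

Theorem 1 does not say when the test in Step 2 succeeds. For this we restrict the precision of the losses. No such restriction is placed on $C$, $g$, $h$ or $v$.

**(P)** *Each $X_j$ is the maximum of finitely many functions $(b^\top x+b_0)/q$, where $b\in\mathbb Z^n$, $b_0,q\in\mathbb Z$, $q\ge1$, and all these integers have magnitude at most $U$.*

The number of pieces plays no role in the bounds.

**Theorem 2** *Assume (U), (P) and the conditions of Section 2.1, and let $L=\ln((n+2)U/\pi_{\min})$. Under any rule with delay $m$, the algorithm finds an optimal solution of (1) or proves infeasibility within*

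$$O\big(m\,n^2L^2/\alpha\big)$$

*iterations. In addition, the number of iterations is $O(mpn^2L)$ for HMCR of order $p$, $O(mn(L+\ln(1/\alpha)))$ for LogExpCR, and $O(mnL)$ for CVaR. All implied constants are absolute.*

We first treat scenarios whose weights are comparable.

**Proposition 4** *Let $S\subseteq\mathcal N$. For $j\in S$, let $y_j\in[1,\Gamma]$ and $a_j\in\mathbb Z^D$ with $\|a_j\|_\infty\le U$. Suppose that $a_j^\top z^k>0$ implies $X_j(x^k)>\eta^k$. Then the inequality*

$$\sum_{j\in S\setminus T_k}y_j\,a_j^\top z^k>0 \tag{8}$$

*holds in at most $D+2mD\ln(m\Gamma NDU)$ unsuccessful iterations.*

**Proof:** Let $E_k$ be the span of $\{a_j:j\in S\setminus T_k\}$. Let $\Phi_k$ be the volume in Proposition 3 for these vectors and the weights $\mu_j^ky_j$, with determinants computed in a basis of the lattice $E_k\cap\mathbb Z^D$. Put $\Phi_k=1$ if $E_k=\{0\}$.

The determinants are integers and the weights are at least 1, so $\Phi_k\ge1$. An integer lattice has Euclidean covolume at least 1. Hadamard's inequality therefore gives $\Phi_1\le(m\Gamma NDU)^D$.

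We claim that $\Phi_{k+1}\le\Phi_k$. This is immediate if $E_{k+1}=E_k$. Otherwise fix $B_0\subseteq S\setminus T_k$ whose vectors form a basis of $E_k$ modulo $E_{k+1}$. A basis of $E_{k+1}\cap\mathbb Z^D$ extends to a basis of $E_k\cap\mathbb Z^D$. For each basis $B$ counted in $\Phi_{k+1}$, the matrix $a_{B\cup B_0}$ is then block triangular. Its absolute determinant is a positive integer multiple of $|\det a_B|$. The terms of $\Phi_k$ indexed by the sets $B\cup B_0$ thus sum to at least $\Phi_{k+1}$.

The space $E_k$ shrinks at most $D$ times. Suppose that it does not shrink in iteration $k$ and that (8) holds. The width along $z^k$ is positive and at most $m\sum_{S\setminus T_k}y_j|a_j^\top z^k|$. It decreases by at least

$$\sum_{S\setminus T_k}y_j(a_j^\top z^k)_+\ge\frac12\sum_{S\setminus T_k}y_j|a_j^\top z^k|.$$

Proposition 3 gives $\Phi_{k+1}\le(1-\frac1{2m})\Phi_k$. This can happen at most $2m\ln\Phi_1$ times. □

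For nonlinear $v$, the weights (5) may differ by arbitrarily large factors. We show that they fall into at most $2D$ groups of comparable weights.

**Proof of Theorem 2:** Suppose that the first $K$ iterations are unsuccessful, and use the notation of Section 3.1.

*(i) Reduction to integer vectors.* The pieces of $\psi_j$ are the zero function and functions $a^\top(x,\eta,1)/q$ with $a=(b,-q,b_0)$. Each $\lambda_j$ is a convex combination of the pieces that are active at $u^\circ$.

Consider all choices of these convex coefficients that preserve the affine function $\sum_jc_j\lambda_j$. Every such choice preserves (6), and hence (7). The choices form a polytope defined by nonnegativity and $N+D$ equations. At a vertex, at most $N+D$ coefficients are positive, so at most $D$ scenarios use more than one piece. Fix a vertex and call those scenarios *mixed*.

At most $mD$ of the sets $J_k$ contain a mixed scenario. In every other iteration, the mixed scenarios contribute nonpositive terms to (7). Let $S$ consist of the scenarios that use a single nonzero piece, with data $a_j,q_j$, and put $y_j=c_j/q_j$. Then (8) holds in all but $mD$ iterations.

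Suppose that $S$ is split into $\nu$ groups, and that within each group the $y_j$ differ by a factor of at most $\Gamma$. Whenever (8) holds for $S$, it holds for some group. Rescaling the weights of each group and applying Proposition 4 gives

$$K=O\big(m\,\nu D\,(L+\ln\Gamma)\big), \tag{9}$$

where we used $m\le N\le1/\pi_{\min}$.

*(ii) CVaR and LogExpCR.* For CVaR, $c_j=\pi_j/\beta$. One group suffices, with $\Gamma=U/\pi_{\min}$.

For LogExpCR, $c_j=\pi_je^{\gamma t_j}/(\beta Z)$ with $Z=\sum_j\pi_je^{\gamma t_j}$. Proposition 2 gives $\sum_{t_j>0}c_j\le1$. Hence $Z-1\le\beta Z$, that is, $Z\le1/\alpha$. Again one group suffices, with $\Gamma=U/(\alpha\pi_{\min})$.

*(iii) The excess losses occupy few scales.* This step is a variant of Goemans's lemma on geometrically decreasing subset sums (see Radzik, 1998). Let $H=2DU$ and

$$\sigma_j=a_j^\top(x^\circ,\eta^\circ,1)=q_jt_j,\qquad j\in S.$$

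Put the scenarios with $\sigma_j=0$ in one group. Among the rest, repeatedly take the largest remaining value $\sigma$ as a leader and group all remaining values in $[\sigma/(H+1),\sigma]$.

Suppose that there are $2D$ leaders. Their vectors have $(H+1)^{2D}$ combinations with coefficients in $\{0,\dots,H\}$. These combinations take at most $(H^2+1)^D$ values, so two coincide. The leaders therefore satisfy a nontrivial integer relation with coefficients of magnitude at most $H$. But each leader exceeds $H$ times the sum of all later leaders, which is a contradiction.

Thus $\nu\le2D$. Within a group, the $t_j$ either all vanish or differ by a factor of at most $U(H+1)\le3DU^2$.

Let $\tau=\max_jt_j$, and suppose that some $G\ge1$ satisfies

$$\tilde v'(2\zeta)\le G\,\tilde v'(\zeta),\qquad0<\zeta\le\tau/2. \tag{10}$$

Then we may take $\Gamma=(U/\pi_{\min})\,G^{\lceil\log_2(3DU^2)\rceil}$, and (9) becomes

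$$K=O\big(mD^2L(1+\ln G)\big). \tag{11}$$

For HMCR, (10) holds with $G=2^{p-1}$.

*(iv) Optimality of the cutoff limits the growth of $\tilde v'$.* It remains to prove (10) for general $v$, and we may assume $\tau>0$. Comparing $\eta^\circ$ with $\eta^\circ+\tau$ in the minimization of $R$ gives $\tilde\phi(t)\le\beta\tau$. Hence $\pi_{\min}\tilde v(\tau)\le\tilde v(\beta\tau)$.

By Proposition 1, the ratio $r(\zeta)=\tilde v'(\zeta)/\tilde v'(\beta\zeta)$ is nondecreasing. Since $\tilde v(\beta\tau/2)\le\tilde v(\beta\tau)/2$, we obtain

$$\tilde v(\tau)\ge r(\tau/2)\int_{\tau/2}^{\tau}\tilde v'(\beta\zeta)\,d\zeta\ge\tfrac12\,r(\tau/2)\,\tilde v(\beta\tau).$$

Thus $r(\zeta)\le2/\pi_{\min}$ for $\zeta\le\tau/2$. Concavity of $\ln\tilde v'$ shows that its average slope on $[\zeta,2\zeta]$ is at most its average slope on $[\beta\zeta,\zeta]$. The second interval has length $\alpha\zeta$, so

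$$\tilde v'(2\zeta)/\tilde v'(\zeta)\le r(\zeta)^{1/\alpha}.$$

Therefore (10) holds with $G=(2/\pi_{\min})^{1/\alpha}$, and (11) completes the proof. □

**Remark 1** In this proof the aggregated constraint of (3) serves only to make the iterates well defined. For CVaR with affine losses, it can be replaced by the bounds $X_{\min}\le\eta\le X_{\max}$. The basic rule then becomes the multicut L-shaped method with lexicographic tie-breaking. Under (P) and with equal probabilities, Theorem 2 replaces the bound of Birge and Louveaux (1988) for this problem, which is linear in $N$, by $O(n\log(nNU))$.

### 3.4 Limiting the Growth of the Master Problem

The basic rule may add many scenarios at once. This can be controlled with the doubling idea of Clarkson (1995). In the *randomized rule*, a scenario that appears in the sets $J_k$ for the $i$-th time is added with probability $\min\{1,2^{i-1}/N\}$, using a fresh coin. The rule has delay $\lceil\log_2N\rceil+1$, so Theorems 1 and 2 apply to every outcome of the coins.

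Let $\kappa_k=|\{j\in T_k:X_j(x^k)>\eta^k\}|$ be the size of the master's own tail.

**Theorem 3** *Let the losses be affine, and put $\Lambda=(n+3)\ln(N+1)$. With probability at least $1-2/(N+1)$, the randomized rule satisfies*

$$|T_{K+1}|\le|T_1|+\sum_{k=1}^K(4\kappa_k+6\Lambda)$$

*after every unsuccessful iteration $K$. For CVaR with equal probabilities, $\kappa_k<\beta N$.*

**Proof:** By the Sauer–Shelah lemma, there are at most $(N+1)^D$ sets of the form $H=\{j:X_j(x)>\eta\}$. For such a set, let $P_H$ be the sum of the success probabilities of all coins tossed so far for its members. Let $Y_H$ count their successes.

The process $\exp(P_H/2-Y_H)$ is a nonnegative supermartingale that starts at 1. The maximal inequality and a union bound show that, except with probability $1/(N+1)$, we have $P_H\le2(Y_H+\Lambda)$ for all $H$ at all times.

Take $H=\{j:X_j(x^k)>\eta^k\}$ just before Step 3, when $Y_H\le\kappa_k$. The next coin of a scenario has success probability at most $1/N$ plus the sum of its earlier probabilities. The probabilities used in iteration $k$ therefore sum to at most $1+2(\kappa_k+\Lambda)$.

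The process $\exp(Y_{\mathcal N}-2P_{\mathcal N})$ is also a supermartingale. Except with probability $1/(N+1)$, we thus have $Y_{\mathcal N}\le2P_{\mathcal N}+\Lambda$ at all times. Since $\Lambda\ge2$, the first assertion follows.

For CVaR, eliminate $w$ from (3). The left side of the risk constraint becomes piecewise linear in $\eta$, with right derivative at most $1-\kappa_k/(\beta N)$ at $\eta^k$. Maximality of $\eta^k$ forces this derivative to be positive. □

The original rule adds up to one tail per iteration, and Theorem 3 gives a comparable average growth. The resulting bound on the total size is useful only when the tail is small relative to $N$.

### 3.5 Lower Bounds

We first show that Theorem 2 fails for the original rule. For CVaR with equal probabilities and integer $\beta N$, the procedure of Rysz et al. (2015, Section 3.1) selects the $\beta N$ largest losses whenever there is no tie at that rank.

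**Theorem 4** *For infinitely many $N$ there is an instance with CVaR at level $0.9$, $N$ equiprobable scenarios, $n=O(\log^5N)$, and affine losses with integer coefficients of magnitude $O(\log N)$, on which the original algorithm performs at least $N/10$ iterations. The basic rule needs $O(\log^6N)$ iterations on the same instance.*

**Proof:** Let $K=2^b-1$. Assign a vector $r_I\in\{-1,1\}^d$ to each dyadic subinterval $I$ of $\{1,\dots,2^b\}$ so that

$$|r_I^\top r_{I'}|\le\frac{d}{20(b+2)^2},\qquad I\ne I'.$$

By Hoeffding's inequality, random vectors achieve this with $d=O(b^5)$.

For $i\le K$, split $\{1,\dots,i-1\}$ into at most $b$ dyadic intervals. Let $\xi_i$ be the sum of their vectors plus $2r_{\{i\}}$. For $l\le K+1$, let $p^l=d^{-1}\sum_{I\ni l}r_I$. Up to an error of at most $0.05$, the product $\xi_i^\top p^l$ equals 1 if $l<i$, equals 2 if $l=i$, and equals 0 if $l>i$.

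Let $C$ be the convex hull of the points $(p^l,100^l)$, and let $g$ be the last coordinate. Use $N=10K$ scenarios: $K$ *special* losses with coefficient vectors $(\xi_i,0)$, then $K-1$ *high* losses equal to 3, and $8K+1$ losses equal to $-3$. Put $h=(3(K-1)+\frac12)/K$. CVaR is the mean of the $K$ largest losses, so the risk constraint says that no special loss exceeds $\frac12$.

With $T=\emptyset$, every point of $C$ is feasible in (3), with $\eta=h$ and $w=0$. The first iterate is therefore the first point. It is infeasible for (1), and the high scenarios and special scenario 1 are added.

Now suppose that $T$ consists of the high scenarios and the special scenarios $i<k$, where $2\le k\le K$. The master admits $x\in C$ exactly when $X_i(x)\le\frac12$ for all $i<k$. Necessity follows by summing the constraints for the high scenarios and scenario $i$. For sufficiency, take $\eta=\frac12$, with $w_j=\frac52$ on the high scenarios and zero elsewhere.

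Represent an optimal $x$ by convex weights $\omega_l$ on the generating points. The $k$-th point is feasible for the master, so optimality gives $\sum_{l>k}\omega_l\le0.01$. The constraint $X_{k-1}(x)\le\frac12$ gives $\sum_{l<k}\omega_l\le0.55$. Hence $\omega_k\ge0.44$, and

$$X_k(x)\ge0.99+0.44-0.05=1.38,\qquad X_i(x)\le1.06\quad(k<i\le K).$$

The iteration is unsuccessful and adds only scenario $k$. Induction gives $K$ unsuccessful iterations. The last assertion follows from Theorem 2. □

**Theorem 5** *For all integers $r,b\ge1$ there is an instance with CVaR at level $0.9$, $N=10(rb+1)$ equiprobable scenarios, $n=2r+2$, and affine losses satisfying (P) with $U=4^b$, on which the basic rule performs at least $rb$ iterations from a suitable $T_1$.*

For $b\ge\log_2r$ this is $\Omega(nL)$, which matches Theorem 2. For $r=1$ it is $\Omega(N)$ in dimension four, so the dependence on precision cannot be removed.

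**Proof:** Let $K=rb$. Order the pairs $(e,s)$, with $e\le r$ and $s\le b$, lexicographically, and identify them with $1,\dots,K$. Divide $\mathbb R^{2r}$ into $r$ blocks of two coordinates. In block $e$ set

$$\xi_{(e,s)}=4^{b-s}(1,\,1-s),\qquad p^{(e,s)}=(s,\,1),$$

and let both vectors vanish in the other blocks.

Put $M_{il}=\xi_i^\top p^l$. For $i=(e,s)$ and $l=(e,s')$ this equals $4^{b-s}(s'-s+1)$. Hence $M_{il}\ge0$ for $i<l$, $M_{ll}>0$, and $M_{il}\le0$ for $i>l$. Since $\sum_{a\ge2}(a-1)4^{-a}=\frac19$, each sum $\sum_{l\le i<k}M_{il}$ with $l<k$ is a positive integer.

Let $A=Kb4^b$. Append to $p^l$ two coordinates, which define $h$ and $g$:

$$h_l=\frac1{K+1}\sum_{i<l}M_{il},\qquad g_l=(A+2)^l.$$

Let $C$ be the convex hull of the resulting points. The scenarios are the $K$ linear losses given by the $\xi_i$, one loss equal to $-U$, and $9(K+1)$ zero losses. The zero losses form $T_1$.

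Assume that $T_k=T_1\cup\{1,\dots,k-1\}$. The master constraints imply

$$\eta+9(-\eta)_++\frac1{K+1}\sum_{i<k}(X_i(x)-\eta)_+\le h(x).$$

Thus $\sum_{i<k}X_i(x)\le(K+1)h(x)$, with strict inequality unless $\eta=0$. For convex weights $\omega_l$ representing $x$, it follows that $\sum_{l<k}\omega_l\le A\sum_{l>k}\omega_l$. Consequently

$$g(x)\ge g_k\Big(\omega_k+(A+2)\sum_{l>k}\omega_l\Big)\ge g_k\Big(1+\sum_{l>k}\omega_l\Big).$$

The $k$-th point is feasible for the master with $\eta=0$, because the loss $-U$ makes the aggregated constraint slack there. It is therefore the unique optimal decision, and $\eta^k=0$. Its CVaR equals $h_k+M_{kk}/(K+1)>h_k$, and $J_k=\{k\}$. Induction completes the proof. □

## 4 Portfolio Optimization with Log-Concave Returns

Rysz et al. tested their method on portfolios with normally distributed returns. More generally, let $X_j(x)=\xi_j^\top x$, where the negated return vectors $\xi_1,\dots,\xi_N$ are independent samples from a log-concave density on $\mathbb R^n$. Let $\pi_j=1/N$, and assume $0\notin C$, as a budget constraint ensures. Throughout this section we use the basic rule with $T_1=\emptyset$, and we write $\ell(u;\xi)=\xi^\top x-\eta$ for $u=(x,\eta)$.

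We need two known facts. Affine images of log-concave distributions are log-concave (Prékopa, 1973). A real log-concave variable $Y$ satisfies $\mathsf P(Y\ge\mathsf EY)\ge1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007).

### 4.1 Conditional Value-at-Risk

**Theorem 6** *In this model, let $\rho$ be CVaR at any level, and let $C$, $g$ and $h$ depend on the sample at most through its mean. Then the expected number of iterations is at most $n+1+e(1+\ln N)$.*

**Proof:** Abbreviate $\ell_j(u)=\ell(u;\xi_j)$ and put

$$R(u)=\eta+\frac1{\beta N}\sum_j\ell_j(u)_+-h(x).$$

Order $C\times\mathbb R$ lexicographically by $(R(u)_+,g(x),x,-\eta)$, and let $u^*$ be the least point. All entries are convex, so a locally least point is globally least. Define

$$P=\{j:\ell_j(u^*)>0\},\qquad B=\{j:\ell_j(u^*)=0\},\qquad A_k=P\setminus T_k.$$

Almost surely no hyperplane contains $n+1$ sample points, so $|B|\le n$.

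For the analysis, ignore Step 2 and continue for as long as the masters are feasible. Call iteration $k$ *good* if $\sum_{j\in A_k}\ell_j(u^k)>0$. We first show that all but $n$ of the unsuccessful iterations are good.

Near $u^*$, the function $R$ equals the convex function

$$R_0(u)=\eta+\frac1{\beta N}\Big(\sum_{j\in P}\ell_j(u)+\sum_{j\in B}\ell_j(u)_+\Big)-h(x).$$

Let $k$ be unsuccessful. If $R(u^*)>0$, then $u^*$ minimizes $R_0$, and so $R_0(u^k)>0$. If $R(u^*)\le0$, every point of the segment $(u^*,u^k]$ has a decision that precedes the least feasible one. Then $R>0$ on this segment, and convexity of $R_0$ again gives $R_0(u^k)>0$. Subtracting the master's risk constraint yields

$$\sum_{j\in A_k}\ell_j(u^k)+\sum_{j\in B\setminus T_k}\ell_j(u^k)_+>0.$$

The second sum is nonzero only when a member of $B$ is added, which happens at most $n$ times.

Now fix $k$ and a nonempty set $A$. Let $\mathcal E$ be the event that iteration $k$ is good and $A_k=A$. Fix also the vectors $\xi_j$ for $j\notin A$ and the sum $\sum_{j\in A}\xi_j$.

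All samples in $\mathcal E$ with these fixed values have the same iterates $u^1,\dots,u^k$. This follows by induction, because the first $k$ masters involve the scenarios of $A$ only through their sum. These samples also have the same $u^*$. Indeed, $u^*$ is locally least, and hence least, for the problem in which $\ell_j(u)_+$ is replaced by $\ell_j(u)$ for $j\in A$. That problem depends only on the fixed values.

In every such sample, the vectors $\xi_j$, $j\in A$, lie in the convex set

$$Z=\{\xi:\ \ell(u^*;\xi)>0,\ \ \ell(u^i;\xi)\le0\ \text{ for } i<k\}.$$

Conversely, replace them by any vectors of $Z$ with the same sum. This preserves the first $k$ masters and preserves $R$ near $u^*$, so the new sample lies in $\mathcal E$.

Conditionally on $\mathcal E$ and the fixed values, the joint density of these vectors is thus the product density restricted to $Z^A$ and to the given sum. It is log-concave and exchangeable. Each $\ell_j(u^k)$, $j\in A$, is therefore log-concave with positive mean, and $j$ is added with conditional probability at least $1/e$. It follows that

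$$\frac1e\,\mathsf E\,|\{k:\ k\text{ is good}\}|\le\mathsf E\sum_{k\text{ good}}\frac{|A_k|-|A_{k+1}|}{|A_k|}\le\sum_{i=1}^N\frac1i\le1+\ln N.$$

Adding the $n$ exceptional iterations and the final one completes the proof. □

### 4.2 General Certainty Equivalents

For general $v$, the tail scenarios carry weights proportional to $v'$. By Proposition 1, assumption (U) makes these weights log-concave, so the centroid inequality still applies in the large-sample limit.

**Theorem 7** *In the same model, consider the minimization of $\rho$ over a fixed set $C$. Assume (U) and $\mathsf Ev(s\|\xi\|)<\infty$ for all $s>0$. Let $\rho_N^*$ be the optimal value of the sampled problem, and let $\rho_{N,k}$ be the value of the $k$-th master, with Step 2 ignored. Then, almost surely, for every $K$,*

$$\limsup_{N\to\infty}\ (\rho^*_N-\rho_{N,K})\le M\,(1-1/e)^{(K-1)/2},$$

*where $M$ is the finite loss scale defined in (12).*

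**Proof:** Let $u^*=(x^*,\eta^*)$ minimize the population objective $\eta+\beta^{-1}v^{-1}(\mathsf Ev(\ell(u;\xi)_+))$, with value $\rho^*$.

We first check that $\ell(u^*;\xi)>0$ with positive probability. Suppose not. Lowering $\eta^*$ by $\delta$ changes the objective by at most $-\delta+\beta^{-1}v^{-1}(\epsilon_\delta v(\delta))$, where $\epsilon_\delta=\mathsf P(\ell(u^*;\xi)>-\delta)\to0$. Integrating the ratio bound in Proposition 1(b) shows that $v(\delta)/v(\beta\delta)$ stays bounded as $\delta\downarrow0$. The change is therefore negative for small $\delta$, a contradiction.

Thus $\phi^*=\beta(\rho^*-\eta^*)>0$, and the objective is differentiable at $u^*$. Let $\mathsf Q$ be the measure with density

$$q(\xi)=\frac{v'(\ell(u^*;\xi))}{\beta v'(\phi^*)}\,\mathbf 1\{\ell(u^*;\xi)>0\}$$

relative to the law of $\xi$. The optimality conditions say that $\mathsf Q$ is a probability measure and that $\mathsf E_{\mathsf Q}\,\xi^\top(x-x^*)\ge0$ on $C$. By Proposition 1(b), $\mathsf Q$ is log-concave, so all its moments are finite. Define

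$$\eta_0=\frac{\min_{x\in C}\mathsf E\,\xi^\top x-\beta\rho^*}{\alpha},\qquad M=\max_{x\in C}\big(\mathsf E_{\mathsf Q}(\xi^\top x-\eta_0)_+^2\big)^{1/2}. \tag{12}$$

Put $t_j=\ell(u^*;\xi_j)_+$. Almost surely $\phi(t)\to\phi^*$, so $\rho_N^*\le\rho^*+o(1)$. By (4), $\eta_0-o(1)\le\eta^k\le\rho^*+o(1)$.

Let $Z_k=\{\xi:\ell(u^i;\xi)\le0\text{ for }i<k\}$, so that $j\notin T_k$ exactly when $\xi_j\in Z_k$. Apply the gradient inequality for $\phi$ at $t$, and drop the nonnegative terms with $t_j=0$. This gives

$$\rho_{N,k}\ge\eta^k+\frac{\phi(t)}\beta+\frac{v'(\phi^*)}{v'(\phi(t))}\cdot\frac1N\sum_jq(\xi_j)\Big(\ell(u^k;\xi_j)\mathbf 1\{\xi_j\notin Z_k\}-\ell(u^*;\xi_j)\Big).$$

Polyhedra with at most $K$ facets form a Vapnik–Chervonenkis class. Sample integrals of a fixed integrable function therefore converge almost surely, uniformly over this class (van der Vaart and Wellner, 1996). Apply this to $q$ and to the coordinates of $q(\xi)\xi$, and use the optimality conditions. We obtain numbers $0\le\varepsilon_N\to0$ such that

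$$\rho_N^*-\rho_{N,k}\le\mathsf E_{\mathsf Q}\big[\ell(u^k;\xi)\mathbf 1_{Z_k}\big]+\varepsilon_N,\qquad k\le K. \tag{13}$$

Suppose that $\rho_N^*-\rho_{N,K}>\varepsilon_N$. The master values are nondecreasing, so every expectation in (13) is positive. The restriction of $\mathsf Q$ to $Z_k$ is log-concave, and the centroid inequality gives

$$\mathsf Q(Z_{k+1})\le(1-1/e)\,\mathsf Q(Z_k).$$

By the Cauchy–Schwarz inequality, the expectation in (13) for $k=K$ is then at most $(M+o(1))(1-1/e)^{(K-1)/2}$. □

## 5 Conclusions

The choice of the tail cutoff determines the worst-case behavior of scenario decomposition. With the cutoff of the full distribution, the method can need a number of iterations proportional to $N$, even in polylogarithmic dimension and with small integer coefficients. With the cutoff of the master and lexicographic tie-breaking, it needs a number polynomial in $n$, $\log N$, $\log U$ and $1/\alpha$ for equiprobable piecewise linear losses, uniformly over the certainty equivalent measures.

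Our bounds count master problems and not arithmetic operations, and we have not compared the rules numerically. It remains open whether the quadratic dependence on $n$ in Theorem 2 is necessary for nonlinear measures, and whether the term $n$ in Theorem 6 can be removed.
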